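# Optimal Routes in a Cell-Partitioned Mobile Network: Θ(log N) Hops in the Worst Case with Adjacent Cell Communication, at Most Five without It

Claude

*Autonomous unpublished manuscript*

**Abstract—** In the cell-partitioned mobile network of Urgaonkar and Neely, two-hop relaying is optimal in throughput and energy when the users are paired and have equal rates. We ask how many hops are needed to attain the whole capacity region and minimum energy function *exactly*, when any user may send to any other at any rate. The $N$ users move independently with a common steady-state distribution, and packets are not coded. If adjacent cells can communicate, the answer is $\Theta(\log N)$ in the worst case over cell structures and distributions. If they cannot, five hops suffice at every user density, while two can fail. For a uniform distribution on a regular cell structure of fixed degree and density, a number of hops independent of $N$ attains the capacity region.

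**Index Terms—** delay tolerant networks, capacity region, minimum energy scheduling, multicommodity flow, hop constraints

## I. Introduction

The capacity region of a mobile network, and the minimum energy needed at each point of it, are defined by optimizing over all routing algorithms. We define the *hop number* of the network as the least $h$ such that limiting every packet to $h$ hops changes neither quantity. This paper studies the hop number of the model of Urgaonkar and Neely [1].

Two-hop relaying for mobile networks is due to Grossglauser and Tse [2]. Neely and Modiano [3] show that it is exactly optimal in a cell-partitioned network with same cell communication. The work in [1] adds adjacent cell communication, non-uniform Markovian mobility and energy costs, and finds that two hops are still optimal. The exact results in [1], [3] concern paired users with equal rates. They suggest that adjacent cell communication has no effect on the shape of optimal routes.

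Short routes for arbitrary traffic have mainly been studied in wired networks, at some loss of throughput. The shortening lemma of Kolman and Scheideler [4] gives paths of $O(F/\epsilon)$ hops at the cost of a factor $1+\epsilon$, where $F$ is the flow number of the graph. The emulators of [5] add edges and preserve flows approximately. Length-bounded flows in general graphs are studied in [6]. Two hops are asymptotically optimal for utility maximization on a complete graph with i.i.d. capacities [7]. We know of no earlier bound that shortens the routes of arbitrary traffic in a mobile network with no loss of throughput or energy.

We first show that adjacent cell communication does change the shape of optimal routes. Although the users are statistically identical and any two of them eventually meet, some stabilizable traffic requires $\Omega(\log N)$ hops. We prove a matching $O(\log N)$ bound for all cell structures, distributions and transmission rates. (Sec. III)

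We next show that adjacent cell transmissions are the only cause of long routes. Any flow with at most $h$ such transmissions per route can be replaced by one with at most $6h+5$ hops per route. With same cell communication alone, the hop number is therefore at most five. (Sec. IV) We also give a bound for the capacity region that is useful at fixed density. (Sec. V)

The upper bounds use the classical duality between multicommodity flows and metrics [8], together with maximum entropy route flows, an idea from traffic assignment [9]. Our results concern exact optimality under pure routing. The throughput lost in our lower bound example is very small, and we have not optimized the constants.

## II. Network Model

### A. Cell Structure and Mobility

There are $N\ge2$ users and $C$ cells with a symmetric adjacency relation. The users follow independent ergodic Markov chains with a common steady-state distribution $(\pi_j)$. Let $\bar\pi_j$ be the total probability of the cells adjacent to cell $j$.

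### B. Traffic and Communication

User $s$ has bounded i.i.d. arrivals of rate $\lambda_{st}$ for each destination $t\ne s$. In every slot, each cell may activate one transmitter, at a cost of one unit of energy. The transmitter sends $R_1>0$ packets to a user in its own cell, or $R_2$ packets to a user in an adjacent cell, where $0\le R_2\le R_1$. As in [1], cells are scheduled independently and packets are not mixed.

### C. Flows and the Hop Number

The *configuration* of a cell is $\omega=(A,B)$, where $A$ is the set of users in the cell and $B$ is the set in adjacent cells. The mean number of cells in this configuration is
$$w(A,B)=\sum_j \pi_j^{|A|}\,\bar\pi_j^{|B|}\,(1-\pi_j-\bar\pi_j)^{N-|A|-|B|}.$$
It is invariant under renaming the users.

The configuration offers a *same cell link* $\{a,b\}$ of rate $R_1$, usable in either direction, for distinct $a,b\in A$. If $R_2>0$, it also offers an *adjacent link* $(a,b)$ of rate $R_2$ for $a\in A$, $b\in B$. We write $R_e$ for the rate of link $e$. Paths are made of links and may repeat users.

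For a finite set $\mathcal P$ of paths with distinct endpoints, let $\mathcal K(\mathcal P)$ be the set of pairs $(\lambda,E)$ for which there are flows $f(Q)\ge0$, $Q\in\mathcal P$, and time shares $y(\omega,e)\ge0$ satisfying
$$\sum_{Q:\,s\to t}f(Q)=\lambda_{st},\qquad \phi(e)=R_e\sum_\omega y(\omega,e),\qquad \sum_e y(\omega,e)\le w(\omega),\qquad \sum_{\omega,e} y(\omega,e)\le E. \tag{1}$$
Here $\phi(e)$ is the total load that $f$ places on $e$. The set $\mathcal K(\mathcal P)$ is closed and convex.

Let $\mathcal K$ correspond to all simple paths, and $\mathcal K_h$ to all paths of at most $h$ hops. The *hop number* $h^*$ is the least $h$ with $\mathcal K_h=\mathcal K$.

### D. Discussion of Model

The projection of $\mathcal K$ onto $\lambda$ is the capacity region, and the least feasible $E/N$ is the minimum energy function [10], [11]. The set $\mathcal K_h$ has the same meaning for algorithms limited to $h$ hops. Indeed, the time averages of any such stabilizing algorithm satisfy (1).

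Conversely, suppose that a flow carries $(1+\epsilon)\lambda$. Assign each packet a random path, keep one queue per path and hop, and use a stationary randomized schedule that gives successive hops slightly increasing rates. Each queue is then offered more service than input, and the drift argument of [1] gives finite mean delay.

In proving Theorems 1(b) and 2, we assume that $R_2<R_1$ and that every $w(\omega)$ is positive. This loses no generality. Those proofs use only the invariance of $w$ under renaming. We may therefore add $\epsilon$ to every $w(\omega)$, multiply $R_2$ and $\lambda$ by $1-\epsilon$, and take a limit of the resulting bounded solutions of (1).

## III. Hop Number with Adjacent Cell Communication

**Theorem 1.**

(a) *Let $R_2>0$. For every sufficiently large $N$ there is a ring of cells, with a non-uniform distribution and mean occupancy $O(\log^2N)$ in every cell, on which some stabilizable traffic matrix requires at least $(\frac16-o(1))\log_2N$ hops.*

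(b) *In every network, $h^*\le 1800\lceil\ln N\rceil+5405$.*

We prove necessity by a construction, and sufficiency by analyzing optimal link prices.

### A. Proof of Necessity

The construction is a funnel. Successive layers contain fewer relays, but these relays get to transmit more often. The flow can advance one layer at a time, while the later layers have too few receivers to let it skip ahead.

*The network.* Let $n\ge3$ be the largest integer with $6n(n+1)16^n\le N$, and put
$$k=\Big\lfloor \frac{N}{6n(n+1)}\Big\rfloor\ge16^n,\qquad \beta=\frac1{16N},\qquad \alpha=\frac1k-\beta .$$
Take a ring of $2k$ cells, alternately *heavy* with probability $\alpha$ and *light* with probability $\beta$. A lazy Metropolis chain has this steady state. The mean occupancy of each cell is at most $N/k=O(n^2)$.

For $1\le i\le n$, layer $Z_i$ consists of a set $M_i$ of $m_i=16^{n-i}$ *relays* and a set $D_i$ of $d_i$ *bystanders*. Here $d_i$ is the least integer with $(1-\alpha)^{-d_i}\ge16^{2i}$. All remaining users are bystanders and form layer $Z_0$.

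Since $\alpha\ge0.99/k$ and $d_i\le1+2i\ln16/\alpha$, layers $1,\dots,n$ together contain at most $3n(n+1)k$ users. Thus $|Z_0|\ge N/2$.

*Prices.* Fix $0<\epsilon<R_2/R_1$ and $\Omega>(n+1)R_1/R_2$. Price a packet sent from $a\in Z_i$ to $b\in Z_j$, in either mode, at
$$\ell(a,b)=\begin{cases}\Omega & j<i,\\ \epsilon & j=i,\\ j-i+\epsilon\,\mathbf 1\{b\text{ is a bystander}\} & j>i.\end{cases}$$
These prices satisfy the triangle inequality. A cheapest path from $M_1$ to $M_n$ has price $n-1$. It visits only relays, in strictly increasing layers.

Call a schedule *greedy* if every cell always chooses a transmission that maximizes rate times price. Let $V$ be the time average of the total rate times price under a greedy schedule.

*Consecutive layers.* Consider a greedy schedule that breaks ties in favor of relay senders, and let $a\in M_i$, $b\in M_{i+1}$. A heavy cell sends from $a$ to $b$ whenever it contains $a$ and otherwise only members of $D_i$, and its two neighbors contain only $b$.

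Put $u=2kR_2\alpha\beta(1-\alpha)^N$. We have $1-\alpha-2\beta\ge(1-\alpha)(1-4\beta)$ and $(1-4\beta)^N\ge\frac34$. The rate from $a$ to $b$ is therefore at least
$$2kR_2\alpha\beta(1-2\beta)^{d_i}(1-\alpha-2\beta)^{N-2-d_i}\ \ge\ \tfrac34\,u\,16^{2i}.$$
So this schedule can carry a flow $X=\frac34u\,16^{2n-1}$ from $M_1$ to $M_n$, spread evenly over $M_1\times\dots\times M_n$.

Let $\lambda$ consist of this traffic, together with one-hop traffic that fills the remaining scheduled rate of every ordered pair. Then $\lambda$ is in the capacity region, and $\sum\lambda_{st}\ell(s,t)=V$. Any flow carrying $\lambda$ satisfies
$$\sum\lambda_{st}\ell(s,t)\le\sum_Q f(Q)\ell(Q)\le V.$$
Hence it uses only cheapest paths and a greedy schedule.

*Skipping layers.* Let $a\in M_i$ and $c\in M_j$, with $j>i$. A greedy schedule sends from $a$ to $c$ only if the cell has no transmission of price $\Omega$ available. The cell must then contain only members of $Z_i$, user $c$ must be in an adjacent cell, and no member of $Z_0$ can be in range.

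For a heavy cell, this has probability at most $2\alpha\beta(1-\alpha)^{N-1-m_i-d_i}$. For a light cell, it has probability at most $2\alpha\beta(1-2\alpha)^{N/2}\le2\alpha\beta(1-\alpha)^N$. Since $(m_i+2)\alpha\le\frac18$, the rate from $a$ to $c$ is at most
$$2u(1-\alpha)^{-1-m_i-d_i}\le 2u\,16^{2i}(1-\alpha)^{-m_i-2}\le\tfrac{16}{7}\,u\,16^{2i}.$$
The total rate from $M_i$ to $M_j$ is thus less than $4X\,16^{-(j-i-1)}$. Weighted by flow, the number of layers skipped by the traffic $X$ is at most
$$(n-2)\,4X\sum_{g\ge1}g\,16^{-g}<\tfrac13(n-1)X .$$
Some of this traffic must therefore make more than $\frac23(n-1)$ hops.

The hop-limited region is closed, so the same holds for the stabilizable matrix $(1-\epsilon')\lambda$ when $\epsilon'>0$ is small. Finally, $n=(\frac14-o(1))\log_2N$. ∎

### B. Proof of Sufficiency

Fix real weights $z_{st}$ and an energy price $\eta\ge0$. Consider maximizing $\sum z_{st}\lambda_{st}-\eta E$ over $\mathcal K(\mathcal P)$. The dual problem chooses link prices $\ell$ to minimize
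$$\sum_\omega w(\omega)\max\Big\{0,\ \max_{e\text{ in }\omega}R_e\ell_e-\eta\Big\},$$
subject to $\ell(Q)\ge z_{st}$ for every $Q\in\mathcal P$ from $s$ to $t$. A path is *tight* if its constraint holds with equality. The *value* of a link is $R_e\ell_e$, and a link is *maximal* in $\omega$ if no link of $\omega$ has a larger value.

**Lemma 1.**

(a) *For any optimal $f,y,\ell$, only tight paths carry flow and only maximal links receive time. A configuration whose largest value exceeds $\eta$ is fully used.*

(b) *There are optimal $f,y,\ell$ and numbers $x_e>0$ with the following properties. Every link has value at least $\eta$. Every tight path has $f(Q)=x_Q:=\prod_{e\in Q}x_e$. A same cell link that receives time in $\omega$ has the smallest $x_e$ among the maximal same cell links of $\omega$.*

(c) *If for every $z,\eta$ some optimal $\ell$ also satisfies the constraints of another path set $\mathcal P'$, then $\mathcal K(\mathcal P')\subseteq\mathcal K(\mathcal P)$.*

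*Proof.* See Appendix A. ∎

Theorem 1(b) follows from the next lemma and Theorem 2 of Sec. IV.

**Lemma 2.** *Let $h=300(\lceil\ln N\rceil+3)$, and let $\mathcal P$ consist of the simple paths with at most $h$ adjacent links. Then $\mathcal K(\mathcal P)=\mathcal K$.*

*Proof.* Assume $R_2>0$, and start with the prices of Lemma 1(b). Let $\rho_k(s,t)$ be the least price of a path from $s$ to $t$ with at most $k$ adjacent links, where $\rho_k(s,s)=0$.

Replace the same cell prices by $\rho_0$ and the adjacent prices by $\rho_1$. This raises no price and changes no $\rho_k$, so the prices remain optimal. Put
$$\delta=\max_{s,t}\big(\rho_1(s,t)-\rho_2(s,t)\big).$$
A stretch containing two adjacent links can be replaced by one containing at most one, at an extra price of at most $\delta$. Hence
$$\rho_k\ge\rho_{k-1}-\delta\qquad(k\ge2). \tag{2}$$
If $\delta=0$, all paths satisfy the dual constraints, as Lemma 1(c) requires. Suppose that $\delta>0$. We derive a contradiction.

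Call the adjacent link $(a,c)$ *long* if $\rho_2(a,c)=\rho_1(a,c)-\delta$. Under the original prices, a path attaining $\rho_2(a,c)$ has two adjacent links. So a long link has value greater than $\eta$, and it receives all the time of configuration $(\{a\},\{c\})$. The total load $\Psi$ of the long links is therefore positive.

A *chain* is a sequence of adjacent links $(a_1,b_1),\dots,(a_k,b_k)$ from $s=a_1$ to $t=b_k$. Its *price* is $\sum_i\rho_1(a_i,b_i)+\sum_{i<k}\rho_0(b_i,a_{i+1})$, and its *length* is its price plus $k\delta$. By (2), the length is at least $\rho_1(s,t)+\delta$. We use two kinds of chains.

- A chain is *taut* if its length equals $\rho_1(s,t)+\delta$. Consecutive links of a taut chain form a taut chain. If a taut chain has at least two links, then $(s,t)$ is long.
- A chain with $k\ge2$ links is *firm* if its price equals $\rho_{k-1}(s,t)-\delta$. Its price is then $\rho_k(s,t)$. Any two consecutive links form a taut chain, since otherwise merging them would cost less than $\delta$.

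For $\sigma=(A,B)$ and $b\notin A\cup B$, write $\sigma+b=(A,B\cup\{b\})$. Call $\sigma$ a *label* for $(a,b)$ if $(a,b)$ is maximal in $\sigma+b$. A *packing* is a nonnegative measure on chains with labelled links, in which the links with label $\sigma$ and receiver $b$ have total mass at most $R_2w(\sigma+b)$.

**Lemma 3.** *Consider a packing of total mass $M$ whose chains have $k$ links each.*

(i) *If the chains are firm, then $\Psi\ge(k-1)N^{-1/(k-1)}M$.*

(ii) *If they are taut and $1<\nu<k$, then $\Psi\ge\frac{\nu}{\mathrm e}\big(1-\frac\nu k\big)^2N^{-\nu/(k-\nu)}\,kM$.*

This is proved in Appendix B. To apply it, let $Q$ be a path that carries flow and contains $m\ge1$ long links. It has exactly $h$ adjacent links, since otherwise expanding a long link would lower its price.

Take $k$ consecutive adjacent links of $Q$, forming a chain from $s$ to $t$. Suppose that at least $j$ long links lie outside the chain, where $j\le k-1$. We may expand those $j$ links and replace the chain by a path with at most $k-j$ adjacent links. This cannot lower the price of $Q$. Together with (2), it follows that the chain has price $\rho_{k-j}(s,t)-j\delta$. The chain is thus firm if $j=1$, and taut if $j=k-1$.

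Splitting the flow on each link among configurations in proportion to $y$ labels these chains and gives packings. Let $M_A$ be the flow on paths with $1\le m\le h/5$, and $M_B$ the flow on paths with $m>h/5$. Then
$$\Psi\le\tfrac15hM_A+hM_B .$$

Each path of the first kind contains a firm chain of $h/2$ links, on one side of a long link. Lemma 3(i) gives $\Psi\ge0.49\,hM_A$.

Each path of the second kind splits into ten taut chains of $k=h/10$ links. With $\nu=30$, we have $\nu/k\le\frac14$ and $N^{-\nu/(k-\nu)}\ge1/\mathrm e$. Lemma 3(ii) gives $\Psi\ge2hM_B$.

Hence $\Psi\le0.41\Psi+0.5\Psi$, which contradicts $\Psi>0$. ∎

## IV. Same Cell Communication

**Theorem 2.** *In any network, suppose that $(\lambda,E)$ is attained by paths with at most $h\ge0$ adjacent links. Then $(\lambda,E)\in\mathcal K_{6h+5}$. In particular, if $R_2=0$, then $h^*\le5$. Some networks with $R_2=0$ have $h^*\ge3$.*

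### A. Proof of Sufficiency

We use a lemma about prices that violate the triangle inequality. Let $\ell(a,b)\ge0$ and $x_{ab}>0$ be given on ordered pairs of distinct users. Suppose that
$$\delta=\max_{a,b,c\text{ distinct}}\big(\ell(a,c)-\ell(a,b)-\ell(b,c)\big)>0 .$$
Then $d=\ell+\delta$, with $d(a,a)=0$, satisfies the triangle inequality. A *geodesic* is a path whose $d$-length equals the $d$-distance between its ends. Let $r\ge2$ be the largest number of hops in a geodesic.

For an $r$-hop geodesic $\gamma$, let $\gamma'$ and $\gamma''$ be its first and last links, and let $\hat\gamma$ be the link joining its ends. We call $\hat\gamma$ a *top link*. Replacing a top link by two suitable hops lowers its price by $\delta$. Put $p(\gamma)=x_\gamma/x_{\hat\gamma}$. All sums over $\gamma$ below range over directed $r$-hop geodesics.

**Lemma 4.** *Fix $k\ge2$ and $s\ne t$. Call a $k$-hop path from $s$ to $t$ best if no path from $s$ to $t$ with at most $k$ hops is cheaper. Send flow $x_Q$ along every best path $Q$, and let $\phi$ denote the directed loads. Then*
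$$\sum_\gamma p(\gamma)\big(\phi(\gamma')+\phi(\gamma'')\big)\ \ge\ \frac{2(k-1)^2}{\pi k}\sum_\gamma p(\gamma)\phi(\hat\gamma).$$

*Proof.* See Appendix C. ∎

A *run* is a maximal block of consecutive same cell links in a path. Charge a path $1$ for each adjacent link and $\lfloor k/6\rfloor$ for each run of $k$ hops. Let $\mathcal P$ consist of the paths with total charge at most $h$. These have at most $6h+5$ hops.

Take $f,y,x$ and the prices from Lemma 1(b). Write $\ell$ for the same cell prices, which are symmetric, and $\ell^{\rm adj}$ for the adjacent prices. If $\ell$ satisfies the triangle inequality, each run of a simple path can be contracted to one hop without raising its price. Lemma 1(c) then applies. We therefore suppose that $\delta>0$ and derive a contradiction.

*Step 1: the first links of geodesics are heavily loaded.* Consider a run with distinct ends in a tight path. It is a best path, and any other best path with the same ends and hop count can replace it. If it contains a top link, it has at least five hops, since otherwise we could expand that link at no charge. A closed run in a tight path has price zero and contains no top link.

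Apart from closed runs, the same cell load is thus a nonnegative combination of best-path flows as in Lemma 4. Those that use top links have $k\ge5$. Since $p$ is invariant under reversal, the undirected loads satisfy
$$\sum_\gamma p(\gamma)\phi(\gamma')\ \ge\ \frac{16}{5\pi}\sum_\gamma p(\gamma)\phi(\hat\gamma)>0. \tag{3}$$
The last sum is positive because a top link $\{a,c\}$ has value greater than $\eta$ and is alone in configuration $(\{a,c\},\emptyset)$.

*Step 2: comparing the two modes.* If an adjacent link $(u,v)$ has positive load, then for every $b\ne u,v$,
$$\ell^{\rm adj}(u,v)\le\min\big\{\,d(u,b)+\ell^{\rm adj}(b,v),\ \ \ell^{\rm adj}(u,b)+d(b,v),\ \ \ell(u,v)\,\big\}. \tag{4}$$
To see this, take a tight path through $(u,v)$. For the first bound, redirect the last hop of the preceding run to $b$, deleting it if it becomes a loop. If there is no preceding run, insert the hop from $u$ to $b$. This adds at most $d(u,b)$ to the price and nothing to the charge.

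The second bound is symmetric. For the third, replacing an adjacent link by a same cell link does not increase the charge.

*Step 3: the scheduler favors top links.* Fix $b\ne c$, and let $I=\{a\ne b: d(a,c)=d(a,b)+d(b,c)\}$. We claim that
$$\sum_{a\in I}\frac{x_{ab}}{x_{ac}}\,\phi(\{a,b\})\ \le\ \sum_{a\in I}\frac{x_{ab}}{x_{ac}}\,\phi(\{a,c\}). \tag{5}$$

Suppose that $\{a,b\}$ receives time in $\omega=(A,B)$, where $a\in I$. Since $\ell(a,c)>\ell(a,b)$, we have $c\notin A$. Let $\omega'$ be obtained from $\omega$ by exchanging the names $b$ and $c$. It has the same weight as $\omega$, and it offers $\{a,c\}$ with value
$$R_1\ell(a,c)=R_1\ell(a,b)+R_1d(b,c)>\eta .$$
So $\omega'$ is fully used. Links also offered by $\omega$ have smaller value and receive no time in $\omega'$.

The new adjacent links of $\omega'$ have the form $(c,q)$, $(q,b)$ or $(c,b)$. If one of them received time, (4) would compare it with $(b,q)$, $(q,c)$ or $\{b,c\}$, respectively. As $R_2<R_1$, its value would be less than $R_1\ell(a,c)$, which is impossible.

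The new same cell links $\{q,c\}$ satisfy
$$\ell(q,c)\le\ell(q,b)+d(b,c)\le\ell(a,c).$$
If $\{q,c\}$ receives time, both inequalities are equalities. Then $q\in I$, the link $\{q,b\}$ is maximal in $\omega$, and $\{a,c\}$ is maximal in $\omega'$. Lemma 1(b) gives $x_{ab}\le x_{qb}$ and $x_{qc}\le x_{ac}$, so
$$x_{ab}/x_{ac}\le x_{qb}/x_{qc}.$$
Hence $\omega'$ contributes at least as much to the right side of (5) as $\omega$ does to the left. The map $\omega\mapsto\omega'$ is injective, which proves (5).

Multiply (5) by the total $x$-weight of the $(r-1)$-hop geodesics from $b$ to $c$, and sum over $b,c$. This gives
$$\sum_\gamma p(\gamma)\phi(\gamma')\le\sum_\gamma p(\gamma)\phi(\hat\gamma),$$
which contradicts (3) because $16>5\pi$. ∎

### B. An Example Where Two Hops Fail

Take $R_2=0$, nine users, and the uniform distribution on $C=140$ cells. No pair can communicate at a rate above $R_1/C$. By using only cells with exactly two users, all pairs simultaneously obtain rate
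$$u=(R_1/C)(1-1/C)^7>\tfrac{19}{20}R_1/C .$$

Divide the users into layers $1,\dots,5$ of sizes $1,3,1,2,2$. Send the following flows, each spread evenly over its layers.

| Layers visited | 1,4 | 2,5 | 1,5 | 1,3,4 | 2,3,5 | 1,2,4 | 2,4,5 | 1,2,3,4 |
|---|---|---|---|---|---|---|---|---|
| Flow in units of $u$ | 2 | 6 | 2 | 1 | 2 | 2 | 4 | 1 |

No pair carries more than $u$, and the total is $20u$.

Every session joins layers at distance at least three. A route of at most two hops must therefore use a pair at layer distance at least two, and there are 19 such pairs. Two-hop routing carries at most $19R_1/C<20u$. This completes the proof of Theorem 2. ∎

## V. Networks of Fixed Density

**Theorem 3.** *Suppose that the denominator of*
$$\Gamma=\frac{R_1\sum_j\pi_j^2+R_2\sum_j\pi_j\bar\pi_j}{R_2\sum_j\pi_j\bar\pi_j(1-\pi_j-\bar\pi_j)^{N-2}}$$
*is positive. Then $h=\lceil\pi\Gamma\rceil+2$ hops attain the whole capacity region.*

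*Proof.* Set $\eta=0$, and treat each ordered pair as one directed link served in both modes. Let $\mathcal P$ consist of all paths of at most $h$ hops. The proof of Lemma 1 still gives nonnegative optimal prices and a flow with $f(Q)=x_Q$ on tight paths.

Suppose that the prices violate the triangle inequality. Every tight path containing a top link then has exactly $h$ hops. A top link $(a,c)$ has positive price and is alone in configuration $(\{a\},\{c\})$, so its load is at least the denominator of $\Gamma$. No load exceeds the numerator.

Lemma 4 now gives $\pi\Gamma\ge(h-1)^2/h>h-2$, a contradiction. So the prices satisfy the dual constraints of all paths. ∎

For example, take the uniform distribution, give every cell $J$ neighbors, and let $N/C\to\theta$. Then $\Gamma\to\big(1+\frac{R_1}{JR_2}\big)\mathrm e^{(J+1)\theta}$. For fixed rates, $J$ and $\theta$, the number of hops needed for the capacity region stays bounded as the network grows.

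## VI. Conclusions

For arbitrary traffic, the two communication models lead to different routes. Same cell communication has hop number at most five. With adjacent cell communication, the worst-case hop number is $\Theta(\log N)$.

We have not determined whether the best constant for same cell communication is three, four or five. Our lower bound uses a general traffic matrix, and it remains open whether two hops suffice for paired users with unequal rates when $R_2>0$.

## Appendix A: Proof of Lemma 1

Part (a) is complementary slackness.

For (b), the Goldman–Tucker theorem [12] states that a linear program with an optimum has a strictly complementary optimal pair. In such a pair, every tight path carries positive flow. Raise each price to at least $\eta/R_e$. This preserves feasibility and the dual objective, and creates no new tight path.

Now maximize $\sum_Qf(Q)(1-\ln f(Q))$ over the primal optimal solutions. The slope at zero is infinite, so the maximizer is positive on all tight paths. Let $u_e$ be Lagrange multipliers for the load equations in (1).

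Then $\ln f(Q)=-\sum_{e\in Q}u_e$ on tight paths. Moreover, $y$ maximizes $\sum_{\omega,e}R_eu_e\,y(\omega,e)$ among the schedules permitted by (a). Taking $x_e=\exp(-u_e)$ proves (b).

For (c), weak duality shows that the maximum of $z\cdot\lambda-\eta E$ over $\mathcal K(\mathcal P')$ is at most its maximum over $\mathcal K(\mathcal P)$. The separating hyperplane theorem gives the inclusion. ∎

## Appendix B: Proof of Lemma 3

We prove both parts together, assuming $M>0$. In part (i), let $\mathcal F$ be the set of labelled firm chains with $k$ links, and put $\nu=1$. In part (ii), let $\mathcal F$ be the set of all labelled taut chains, with any number of links. Both sets are finite. Write $w_\sigma=R_2w(\sigma+b)$, which does not depend on $b$.

*Step 1: moving the receiver.* Suppose that a taut chain with at least two links starts with $(a,b)$, labelled $\sigma=(A,B)$, and ends at $c$. Then $\rho_1(a,c)=\rho_1(a,b)+\Delta$, where $\Delta\ge\delta$ is the length remaining after the first link.

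Since $\rho_0\ge\rho_1$ and $(a,b)$ is maximal in $\sigma+b$, we have $c\notin A\cup B\cup\{b\}$. For $q\in A$, replacing the first link by $(q,b)$ gives
$$\rho_1(q,c)\le\rho_1(q,b)+\Delta\le\rho_1(a,c).$$
So $(a,c)$ is maximal in $\sigma+c$. Every maximal link there has the form $(q,c)$, with equality throughout the display. For such $q$, the label $\sigma$ is valid for $(q,b)$, the modified chain is taut, and $(q,c)$ is long.

Thus $\sigma+c$ is fully used by long links, all with receiver $c$. Different pairs $(\sigma,c)$ arising in this way give different configurations. Summing over these pairs,
$$\Psi\ge\sum_{(\sigma,c)}w_\sigma. \tag{6}$$

*Step 2: a maximum entropy packing.* Consider the packings on $\mathcal F$ with mass $M$ and total link mass $T=kM$. Let $g$ be one of maximum entropy.

Suppose that cutting and splicing $P_1,P_2\in\mathcal F$ gives $P_3,P_4\in\mathcal F$, with the same multiset of (label, receiver) pairs. Moving mass between the two pairs of chains preserves all constraints. Optimality then gives
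$$g(P_1)g(P_2)=g(P_3)g(P_4). \tag{7}$$
This includes the case of zero masses, since entropy has infinite slope at zero.

Two chains with the same ends $s,t$ and the same $i$th sender can exchange their parts from link $i$ onward. Both results lie in $\mathcal F$: their total length is unchanged, and neither can be shorter than the originals. Put $Y_i=(s,t,i,a_i,\sigma_i)$. By (7), under $g$ and given $Y_i$, the receiver $b_i$ is independent of the earlier links. Denote its conditional entropy by $u(Y_i)\in[0,\ln N]$.

Let $\vartheta=1-1/\nu$. Choose a chain $P$ and two link positions $i<j$ with probability
$$\mu(P,i,j)=g(P)(1-\vartheta)\vartheta^{\,j-i-1}/Z,$$
where $Z$ normalizes. In part (i), this means $j=i+1$. In a chain of $L$ links, position $i$ has total weight $1-\vartheta^{L-i}$ as the earlier position, and $1-\vartheta^{i-1}$ as the later one. Hence
$$T-\nu M\le Z\le T .$$

Write $\sigma=\sigma_i$, $b=b_i$, $c=b_j$, $Y=Y_i$ and $Y'=Y_j$. Links $i,\dots,j$ form a taut chain. By Step 1, two outcomes with the same $(\sigma,c)$ can exchange their inner parts, consisting of $b$ and links $i+1,\dots,j$. The factor $\vartheta^{j-i-1}$ depends only on the inner part. So (7) shows that, under $\mu$,
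$$b\ \text{and}\ Y\ \text{are independent given}\ (\sigma,c). \tag{8}$$

*Step 3: comparing entropies.* The packing constraint gives $Z\mu(\sigma,b)\le w_\sigma$, and hence $H(\sigma,b)+\mathbb E\ln w_\sigma\ge\ln Z$. By (6) and Jensen's inequality, $H(\sigma,c)+\mathbb E\ln w_\sigma\le\ln\Psi$. By (8) and data processing, $I(b;Y\mid\sigma)\le I(c;Y\mid\sigma)$. Therefore
$$\ln\frac\Psi Z\ \ge\ H(c\mid\sigma)-H(b\mid\sigma)\ \ge\ H(c\mid Y)-H(b\mid Y).$$

Let $U=\sum_Pg(P)\sum_iu(Y_i)$. The measure $Z\mu(Y,b)$ is dominated by the corresponding measure under $g$. Concavity and nonnegativity of entropy give $Z\,H(b\mid Y)\le U$.

By the independence of each receiver from the earlier links, $H(c\mid Y,Y')=\mathbb E\,u(Y')$. So $Z\,H(c\mid Y,Y')\ge U-(T-Z)\ln N$. Combining these bounds,
$$\ln\frac\Psi Z\ \ge\ I(c;Y'\mid Y)-\frac{\nu}{k-\nu}\ln N. \tag{9}$$
Mutual information is nonnegative, so part (i) follows.

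*Step 4: the gain for taut chains.* We need the following fact. If $X<X'$ are finitely supported real random variables, and $\Pr[X\le\tau<X']\le q$ for all $\tau$, then
$$I(X;X')\ge\ln(1/q)-1. \tag{10}$$

To prove it, put $F(x,x')=\Pr[x\le X<x']$. For $x<x'$, define
$$K(x\mid x')=q^{-1}\Pr[X=x]\exp(-F(x,x')/q).$$
Its sum over $x$ is a lower Riemann sum for part of $\int_0^\infty q^{-1}\mathrm e^{-v/q}dv$, and so is at most one. Gibbs' inequality gives $I(X;X')\ge\ln(1/q)-\mathbb EF(X,X')/q$. Finally,
$$\mathbb EF(X,X')=\sum_\tau\Pr[X=\tau]\Pr[X\le\tau<X']\le q,$$
which proves (10).

In part (ii), let $X$ and $X'$ be the lengths of the chain up to the start and the end of link $j$. By the first exchange in Step 2, $X$ is determined by $Y'$. Also $X'=\rho_1(s,c)+\delta$.

The intervals $[X,X')$ of different links in one chain are disjoint. Given $Y$, we may therefore apply (10) with $q=g(Y)/(\nu Z\mu(Y))$, where $g(Y)$ is the mass of the chains with $Y_i=Y$. Since $\sum_Yg(Y)=T$, Jensen's inequality gives
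$$I(c;Y'\mid Y)\ge\ln(\nu Z/T)-1 .$$
Substituting in (9) and using $Z\ge(1-\nu/k)T$ proves part (ii). ∎

## Appendix C: Proof of Lemma 4

We may assume that some best path contains a top link. Let $z$ be the price of a best path.

Cut any path from $s$ to $t$ with at least $k$ hops into $k$ nonempty pieces. Contract each piece to one link, deleting it if it is closed. A closed piece has $d$-length at least $2\delta$, so the original path has $d$-length at least $z+k\delta$. If equality holds, every piece is a geodesic and the contracted path is best.

Call a path $P=(v_0,\dots,v_{r+k-1})$ from $s$ to $t$ *critical* if its $d$-length is $z+k\delta$. Its windows $\gamma_j=(v_{j-1},\dots,v_{j+r-1})$, for $1\le j\le k$, are then geodesics. Contracting $\gamma_j$ gives a best path $Q_j$. Conversely, replacing a top link of a best path by any $r$-hop geodesic with the same ends gives a critical path.

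A best path has at most one top link. Otherwise, expanding two of them would give a path of $d$-length $z+k\delta$ with a geodesic piece of more than $r$ hops.

Choose a critical path with probability $x_P/Z$, where $Z$ normalizes. Put $G(e)=\sum_{\hat\gamma=e}x_\gamma$ and $L_j=x_{\hat\gamma_j}/G(\hat\gamma_j)$. A best path $Q$ with its top link in position $j$ has flow $x_Q=\sum_{P:\,Q_j=Q}x_PL_j$. It follows that
$$\sum_\gamma p(\gamma)\phi(\hat\gamma)=kZ. \tag{11}$$

Define $W^+(e)=\sum_{\gamma'=e}p(\gamma)$ and $W^-(e)=\sum_{\gamma''=e}p(\gamma)$. For $1\le i<k$, write $W_i^+=W^+(\gamma_i')$ and $W_i^-=W^-(\gamma_{i+1}'')$. The path $Q_j$ contains $\gamma_i'$ when $i<j$, and $\gamma_{i+1}''$ when $i\ge j$. So the left side of the lemma is at least
$$Z\sum_{i=1}^{k-1}\mathbb E\Big[W_i^+\sum_{j>i}L_j+W_i^-\sum_{j\le i}L_j\Big]. \tag{12}$$

Given $Q_{i+1}$, the window $\gamma_{i+1}$ has probability $p(\gamma_{i+1})L_{i+1}$. Its different values give different geodesics $\gamma_i$, all with the same first link. With $\xi=p(\gamma_i)/p(\gamma_{i+1})$, this gives the first inequality below, and the second is symmetric:
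$$W_i^+L_{i+1}\ge\mathbb E[\xi\mid Q_{i+1}],\qquad W_i^-L_i\ge\mathbb E[\xi^{-1}\mid Q_i].$$
Write $\bar X=\exp\mathbb E\ln X$ for a geometric mean. Taking logarithms and applying Jensen's inequality yields
$$\bar W_i^+\,\bar W_i^-\,\bar L_i\,\bar L_{i+1}\ge1 .$$

Let $S_i=\sum_{j\le i}\bar L_j$. By the arithmetic–geometric mean inequality, (12) is at least $2Z\sum_{i<k}t_i$, where
$$t_i=\sqrt{\frac{S_i(S_k-S_i)}{\bar L_i\bar L_{i+1}}}.$$

Write $S_i/S_k=\sin^2\psi_i$, with $0=\psi_0<\dots<\psi_k=\pi/2$. Put $a=\sin^2\psi_{i-1}$, $b=\cos^2\psi_{i+1}$ and $v=\sin^2\psi_i$. By Cauchy–Schwarz,
$$t_i^{-2}=1-\frac{a(1-b)}v-\frac{b(1-a)}{1-v}\le1-\Big(\sqrt{a(1-b)}+\sqrt{b(1-a)}\Big)^2=\sin^2(\psi_{i+1}-\psi_{i-1}).$$
Thus $\sum_it_i^{-1}\le\sum_i(\psi_{i+1}-\psi_{i-1})\le\pi$, and so $\sum_it_i\ge(k-1)^2/\pi$. Comparing with (11) proves the lemma. ∎
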